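# Iterative Model-Fitting and Local Controller Optimization - Convergence Because a Model Is Discarded Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based learner may repeatedly optimize a controller on its current model, test that controller and a random perturbation of it, and drop the models that the tests contradict. Wüthrich & Schölkopf (2018) showed that, for a finite class of deterministic models containing the true one, the resulting controller is locally optimal for the true system with probability tending to one. We prove this in a few lines under the same assumptions, using only independence and the fact that the probabilities of disjoint events sum to at most one.

## 1. Introduction

A controller that is locally optimal for a learned model need not be locally optimal for the real system. One hopes that executing it will expose the error. Wüthrich & Schölkopf (2018, Lemma 4.1) confirmed this for deterministic, fully observed dynamics that belong to a known finite class.

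Their proof has two parts. The first introduces *ϵ-consistent* models, which almost surely survive their own tests, and shows that the algorithm reaches one. This involves a worst-case ordering of the models, a smallest positive rejection probability, a comparison with a binomial distribution, and a tail bound. The second part shows that an ϵ-consistent model yields a true local optimum.

We replace both parts by one count. Fix a model whose controller is not a true local optimum. Whenever this model is adopted, the perturbation has a fixed positive chance of producing an improvement that the model did not predict. The model is then discarded, which can happen only once. Hence the probabilities of adopting it in rounds $1,2,\dots$ have a finite sum, and so they tend to zero. We never need to find out where the algorithm ends up or how it gets there.

## 2. Related Work

The closest work is that of Wüthrich & Schölkopf (2018), to whom the setting, the algorithm and the result are due. Theirs is the only earlier proof that we know of. We share its observation that a model which predicts two rollouts correctly also compares their costs correctly.

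In learning theory, charging each error to a discarded hypothesis is classical. It underlies learning by enumeration (Gold, 1967) and mistake bounds for finite classes (Littlestone, 1988). Angluin (1987) uses random samples to find counterexamples to the current hypothesis, and deducing convergence from a finite total expected error is familiar from Solomonoff (1978); see Hutter (2011) for an exposition. We borrow these ideas, but none of the theorems. Our contribution is to observe that they make the consistency and concentration analysis unnecessary here.

In adaptive control, Borkar & Varaiya (1979) show that maximum-likelihood estimates over a finite class of controlled Markov chains converge to a model with the correct closed-loop transitions. In reinforcement learning, Sunehag & Hutter (2012) bound the errors of an agent in a finite deterministic class by counting discarded models. Their agent optimizes globally over both models and policies, whereas the one studied here has only a local optimizer. Luo et al. (2018) and Pfrommer et al. (2023) give local guarantees for other model-based algorithms under regularity assumptions.

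## 3. Problem Statement

Fix a state set $X\subseteq\mathbb R^N$, a control set $U\subseteq\mathbb R^M$, a horizon $T$, an initial state $x_1$, and a function $\mathrm{cost}:(X\times U)^T\to\mathbb R$. Controllers $\pi_\theta$ are indexed by a real vector $\theta$. For dynamics $h:X\times U\times\{1,\dots,T\}\to X$, let $\mathrm{rollout}(h,\theta)=(x_{1:T},u_{1:T})$ be the trajectory generated by

$$u_t=\pi_\theta(x_t,t),\qquad x_{t+1}=h(x_t,u_t,t),$$

and write

$$J_h(\theta):=\mathrm{cost}(\mathrm{rollout}(h,\theta)).$$

Let $\delta\sim\mathrm{ball}(\epsilon)$ be a random perturbation from the ball of radius $\epsilon$. Following Wüthrich & Schölkopf (2018), we call $\theta$ an *ϵ-local optimum of $h$* if

$$\mathbb P\big(J_h(\theta+\delta)\ge J_h(\theta)\big)=1. \tag{1}$$

As in their paper, events defined by costs and rollouts are understood to be measurable.

The learner is given a list $H$ of $L<\infty$ models that contains the unknown true dynamics $f$. It is also given a function $\mathrm{loc\_opt}_\epsilon$ such that $\theta_h:=\mathrm{loc\_opt}_\epsilon(h)$ is an ϵ-local optimum of $h$ for every $h\in H$.

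## 4. Algorithm

> **Algorithm 1** (Wüthrich & Schölkopf, 2018)
>
> Set $H^1:=H$. For $k=1,\dots,K$:
>
> 1. Adopt the first model $h^k$ of $H^k$ and set $\theta^k:=\theta_{h^k}$.
> 2. Draw $\delta^k\sim\mathrm{ball}(\epsilon)$, independently of the past.
> 3. Execute $\theta^k$ and $\theta^k+\delta^k$ on $f$. Let $H^{k+1}$ consist of the models in $H^k$ that reproduce both rollouts.
>
> Return $\theta^K$.

The true dynamics is never discarded, so every round is well defined. The rounds do not depend on $K$, so we may regard $\theta^1,\theta^2,\dots$ as coming from a single infinite run.

**Lemma 4.1** (Wüthrich & Schölkopf, 2018). *The output of Algorithm 1 satisfies*

$$\lim_{K\to\infty}\mathbb P\big(\theta^K\text{ is an }\epsilon\text{-local optimum of }f\big)=1.$$

*Proof.* Call $h\in H$ *bad* if $\theta_h$ is not an ϵ-local optimum of $f$. Fix a bad $h$, and let $D$ be the set of perturbations $\delta$ with

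$$J_f(\theta_h+\delta)<J_f(\theta_h)\qquad\text{and}\qquad J_h(\theta_h+\delta)\ge J_h(\theta_h).$$

By (1), the first condition has positive probability and the second has probability one. Thus $q_h:=\mathbb P(\delta\in D)>0$.

If $h^k=h$ and $\delta^k\in D$, then $h$ compares the costs of the two rollouts of round $k$ wrongly, so it mispredicts one of them and is discarded. This can happen for at most one $k$. Since $\delta^k$ is independent of $h^k$,

$$1\;\ge\;\sum_{k=1}^\infty\mathbb P\big(h^k=h,\ \delta^k\in D\big)\;=\;q_h\sum_{k=1}^\infty\mathbb P(h^k=h). \tag{2}$$

Hence $\mathbb P(h^K=h)\to0$. Summing over the finitely many bad $h$ proves the claim. □

## 5. Discussion

The proof above is complete. We close with two further consequences of (2) and a remark on rates.

**Almost sure convergence.** Dividing (2) by $q_h$ and summing over the bad models gives

$$\mathbb E\big[\#\{k:\theta^k\text{ is not an }\epsilon\text{-local optimum of }f\}\big]\;\le\;\sum_{h\text{ bad}}\frac1{q_h}\;<\;\infty.$$

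So, almost surely, every controller from some round onward is a true ϵ-local optimum. A false model whose controller is a true ϵ-local optimum contributes nothing to this bound, however hard it is to refute.

**Arbitrary model fitting.** The proof never uses that $h^k$ is the first element of $H^k$. It holds unchanged for any rule that selects a surviving model before $\delta^k$ is drawn. The rule may be randomized, and it may abandon a model that has not been contradicted. The original argument, in contrast, uses that the algorithm keeps an ϵ-consistent model once it has adopted one.

**The exponential rate.** The original statement contains no rate, but its proof yields one along the way. For completeness we recover that estimate, which is due to Wüthrich & Schölkopf (2018, Eqs. 14–15). It plays no role in our proof of Lemma 4.1.

Let $p_h$ be the probability that a round which adopts $h$ discards it. We saw that $p_h\ge q_h>0$ for bad $h$. Let $p\in(0,1]$ be a lower bound on the nonzero $p_h$, and put $B(n,m):=\mathbb P(\mathrm{Bin}(n,p)<m)$. Then

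$$\mathbb P(h^K\text{ is bad})\;\le\;\mathbb P(p_{h^K}>0)\;\le\;B(K-1,L-1). \tag{3}$$

To prove the second inequality, we show by induction on $n$ that $\mathbb P(p_{h^{n+1}}>0)\le B(n,m)$ for every $m\ge0$ and every initial sublist of $H$ that contains $f$ with at most $m$ models before it. Let $h$ be the first model. If $p_h=0$, then $h$ is almost surely kept forever and the probability is zero. Otherwise $h\ne f$, so $m\ge1$, and the case $n=0$ holds because $B(0,m)=1$. For $n\ge1$, we condition on the list left after the first round. The induction hypothesis then bounds the probability by

$$
\begin{aligned}
&p_h\,B(n-1,m-1)+(1-p_h)\,B(n-1,m)\\
&\qquad\le\; p\,B(n-1,m-1)+(1-p)\,B(n-1,m)\;=\;B(n,m),
\end{aligned}
$$

since $p_h\ge p$ and $B$ is nondecreasing in $m$. This proves (3).

The original Eq. 14 has $K$ trials in place of $K-1$. This is a harmless indexing slip, as only $K-1$ tests precede the choice of $\theta^K$. Hoeffding's (1963) inequality states that $\mathbb P(\mathrm{Bin}(n,p)\le np-s)\le e^{-2s^2/n}$ for $n\ge1$ and $s\ge0$. For $K\ge2$ and $Kp\ge L$, take $n=K-1$ and $s=(K-1)p-(L-2)\ge Kp-L$. Then (3) is at most $\exp(-2(Kp-L)^2/K)$, which is the original Eq. 15.

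Like the original result, ours concerns deterministic dynamics and assumes $f\in H$. Determinism lets a single wrong prediction refute a model, and $f\in H$ keeps the list from running empty. Noisy systems and misspecified classes call for a different discarding rule and are not treated here.
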